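\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{pro}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\def\pr{\mathbb{P}}
\def\E{\mathbb{E}}
\def\cov{\mathrm{Cov}}
\def\tr{\mathrm{tr}}
\def\X{{\bm X}}
\def\Y{{\bm Y}}
\def\W{{\bm W}}
\def\K{{\bm K}}
\def\Z{{\bm Z}}
\def\N{{\bm N}}
\def\G{{\bm G}}
\def\ba{{\bm a}}
\def\bb{{\bm b}}
\def\D{{\mathbf D}}
\def\R{{\mathbf R}}
\def\C{{\mathbf C}}
\def\bL{{\mathbf L}}
\def\bH{{\mathbf H}}
\def\bth{{\bm\theta}}
\def\bvt{{\bm\vartheta}}
\def\cM{{\mathcal M}}
\def\cS{{\mathcal S}}

\title{\bf\Large A Short Proof of Asymptotic Independence for\\ Spatial-Sign based Change Point Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

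\begin{document}
\maketitle

\begin{abstract}
Adaptive tests for a change in the location of high-dimensional data combine a max-$L_\infty$-type statistic with a max-$L_2$-type statistic. Liu, Feng, Peng and Wang (2025) built such statistics from spatial medians and spatial signs. Their main theorem gives the joint null limit, in which the two are independent. We give a short, self-contained proof of that theorem, including its marginal limits, from a subset of its hypotheses. One coupling, made separately in each latent coordinate, reduces both statistics to the same Gaussian sample. Independence then follows from the Gaussian covariance identity, because the gradients of the two statistics are almost orthogonal. No inclusion--exclusion expansion, Lindeberg replacement or tightness argument is needed. The proof also shows that one absolute value in the printed theorem belongs inside the maximum, and we give the limit for both placements.
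\end{abstract}

\section{Introduction}

A change in a high-dimensional sequence may move a few coordinates by a large amount or many coordinates by a small amount. Different statistics detect these two kinds of change, and the analyst rarely knows which kind to expect. The statistics can be combined without resampling when they are asymptotically independent.

We study observations in $\mathbb R^p$ of the form
\begin{equation}
\X_i=\bth_0+\bm\delta\,\mathbb I(i>\tau)+\bm\epsilon_i,\qquad i=1,\ldots,n,
\end{equation}
with independent, identically distributed and possibly heavy-tailed noise. All results concern the null hypothesis $H_0:\bm\delta=\bm 0$, with $p=p_n\to\infty$.

For cumulative sum (CUSUM) statistics based on sample means, \citet{HH} and \citet{CHH} found the limits of the max-$L_2$ aggregates, and \citet{Jirak} and \citet{WF} found those of the max-$L_\infty$ aggregates. \citet{WF} also proved that the latter are asymptotically independent of a sum-$L_2$ aggregate. \citet{LFPW}, referred to below as LFPW, replaced means by spatial medians and spatial signs. Their main result, Theorem~4, identifies the joint limit of their max-$L_\infty$ and max-$L_2$ statistics as a product law. \citet{WZLF} obtained a similar result for mean-based statistics of time series.

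The proof in LFPW, the only one we know for their statistics, has several layers. It imports expansions of the spatial median from \citet{CPZ} and \citet{LFW}, and a Gaussian approximation and Gumbel limits from \citet{Jirak} and \citet{WF}. It treats one max-$L_2$ statistic by a central limit theorem and tightness, and the other by a strong approximation of a quadratic martingale. For Gaussian data, independence is obtained by inclusion--exclusion over exceedances, with a Gaussian regression for every finite set of coordinates. This is the method of \citet{FJLL}, recently put in general form by \citet{Shi}. A Lindeberg replacement for two smoothed maxima then removes the Gaussian assumption.

This paper proves the theorem from classical facts alone, which are stated in Appendix~\ref{sec:classical}. There are three simplifications.
\begin{itemize}
\item[(i)] Independence comes from one inner product. The gradient of the max-$L_\infty$ statistic involves a single coordinate, while that of the max-$L_2$ statistic is spread over all of them. The Gaussian covariance identity turns this into a covariance bound of order $\{\log(np)/p\}^{1/2}$.
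\item[(ii)] There is a single Gaussian approximation. We embed each of $p$ independent scalar random walks in a Brownian motion, and this serves all the statistics jointly. It\^o's formula then gives both max-$L_2$ limits at once.
\item[(iii)] The estimators are expanded directly from their defining equations. The expansion holds for every solution and is uniform in the candidate changepoint.
\end{itemize}

The tools themselves are known. Small inner products of gradients have been used to prove asymptotic independence on Wiener space by \citet{NNP}, \citet{Tudor} and \citet{BTZ}. The last paper uses Gaussian interpolation, as we do. \citet{Chatterjee} applies the covariance identity to Gaussian maxima. \citet{CHH} and LFPW use Skorokhod embedding, but for the quadratic martingale. The comparison with independent coordinates goes back to \citet{Berman}, and the weighted-mean form of the spatial median to \citet{Weiszfeld}. Conditioning on the data up to signs is a standard device; see \citet{SWF} for a recent use with spatial signs.

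Section~\ref{sec:prelim} states the assumptions and two approximations. Sections~\ref{sec:max} and~\ref{sec:sum} treat the two types of statistics. Section~\ref{sec:ada} gives the main theorem and compares it with the printed statement in LFPW, and Section~\ref{sec:conc} concludes. All proofs are in the Appendix.

\textbf{Notations:} For vectors, $\|\cdot\|$ and $\|\cdot\|_\infty$ are the Euclidean and maximum norms, and $\bm e_i$ is a coordinate vector. For random variables, $\|\cdot\|_q$ is the $L^q$ norm. Moment bounds are asserted for every fixed $q\ge2$, and the constant in $\lesssim$ may depend on $q$. The letters $c,C$ denote positive constants. For $\ba\in\mathbb R^n$ and vectors $\Y_1,\ldots,\Y_n$, put $\Y(\ba)=\sum_ia_i\Y_i$.

We use a weak form of the stochastic domination of \citet{EKY}. For two families of random variables, $\xi\prec\eta$ or $\xi=O_\prec(\eta)$ means that
\[
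\pr\big(|\xi_\alpha|\le n^{\varepsilon}\eta_\alpha\text{ for all indices }\alpha\big)\to1\quad\text{for every }\varepsilon>0.
\]
For vectors it is meant entrywise. The relation is preserved by sums and products. By Markov's inequality, it holds if there are polynomially many indices and $\|\xi_\alpha/\eta_\alpha\|_q\lesssim1$. We call $\xi$ \emph{negligible} if $\xi\prec n^{-c}$ for some $c>0$, and write $\xi\approx\eta$ if $\xi-\eta$ is negligible.

\section{Preliminary}\label{sec:prelim}

Let $U(\bm x)=\bm x/\|\bm x\|$ be the spatial sign, with $U(\bm0)=\bm0$. The noise model of LFPW is $\bm\epsilon_i=\nu_i\bm\Gamma\W_i$. Here $\bm\Gamma$ is an invertible $p\times p$ matrix, the pairs $(\nu_i,\W_i)$ are i.i.d., and the scalar $\nu_i\ge0$ is independent of $U(\W_i)$.

For a set $I$ of $m$ indices, the estimators of \citet{FZW} are a vector $\hat\bth_I$ and a positive matrix $\hat\D_I=\mathrm{diag}\{\hat d_{I,j}^2\}$ such that the fitted signs $\hat{\bm U}_{I,i}=U\{\hat\D_I^{-1/2}(\X_i-\hat\bth_I)\}$ satisfy
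\begin{equation}\label{eq:HR}
\sum_{i\in I}\hat{\bm U}_{I,i}=\bm0,\qquad \frac pm\sum_{i\in I}\hat U_{I,ij}^2=1\quad(j=1,\ldots,p).
\end{equation}
As in LFPW, the existence of a solution is part of the definition of the statistics. Any solution may be used. The population counterpart $\D=\mathrm{diag}\{d_j^2\}$ of $\hat\D_I$ is such that $\Y_i=p^{1/2}U(\D^{-1/2}\bm\epsilon_i)$ has $\E Y_{ij}^2=1$. Put
\begin{gather*}
\bL=\D^{-1/2}\bm\Gamma,\qquad \R=\bL\bL^\top=(\sigma_{j\ell}),\qquad K_{ij}=Y_{ij}^2-1,\\
R_i=\|\D^{-1/2}\bm\epsilon_i\|,\qquad \zeta_1=\E R_i^{-1},\qquad w_i=p^{1/2}/R_i,\qquad \mu=\E w_i=p^{1/2}\zeta_1.
\end{gather*}

\begin{assumption}\label{a1}
The entries of $\W_i$ are i.i.d.\ and symmetric, with variance one and $\|W_{ij}\|_q\lesssim1$.
\end{assumption}
\begin{assumption}\label{a2}
$\E w_i\ge c$ and $\E w_i^4\le C$.
\end{assumption}
\begin{assumption}\label{a3}
$\tr(\R)=p$, $\lambda_{\max}(\R)\le C$, and $\max_{j\ne\ell}|\sigma_{j\ell}|\le\varrho_0$ for a constant $\varrho_0<1$.
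\end{assumption}
\begin{assumption}\label{a4}
$n^{1/2+c}\le p\le n^{2-c}$ for large $n$. The trimming parameter satisfies $\lambda_n\sim n^\lambda$ with $0<\lambda<1$.
\end{assumption}

\begin{remark}\label{rem:ass}
These conditions follow from those of Theorem~4 of LFPW. Assumption~\ref{a1} weakens their Assumption~1. Assumption~\ref{a2} is part of their Assumption~2, which their Remark~2 spells out as $\E R_i^{-k}\asymp p^{-k/2}$ for $k\le4$. Assumption~\ref{a3} is contained in their Assumptions~3(i) and~7. Since then $p\le\tr(\R^2)\lesssim p$, their Assumption~6(iii)--(iv) gives $n^{1-2\omega_1}\lesssim p\lesssim n^{2-\omega_1}$ with $0<\omega_1<1/4$, hence Assumption~\ref{a4}. Our proofs also apply if $\D$ is defined by $\sigma_{jj}=1$ in place of $\E Y_{ij}^2=1$.
\end{remark}

A \emph{segment} is a set $I$ consisting of the first $m$ or the last $m$ indices, with $\lambda_n\le m\le n$. A bar denotes the average over $i\in I$. Put $\kappa_m=m^{-1/2}+p^{-1/2}$. By Assumption~\ref{a4},
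\begin{equation}\label{eq:rates}
m^{1/2}\kappa_m^2\quad\text{and}\quad p^{1/2}\kappa_n^2\quad\text{are negligible.}
\end{equation}

\begin{pro}\label{p:est}
Under $H_0$ and Assumptions \ref{a1}--\ref{a4}, uniformly over all segments and all solutions of \eqref{eq:HR}, there is a scalar $c_I>0$ such that
\[
\mu\D^{-1/2}(\hat\bth_I-\bth_0)=\bar\Y+O_\prec(\kappa_m^2),\qquad c_I\hat d_{I,j}^2/d_j^2=1+\bar K_j+O_\prec(\kappa_m^2).
\]
\end{pro}

Unless stated otherwise, $k$ ranges over the integers in $[\lambda_n,n-\lambda_n]$. Put $t_k=k/n$ and $v_k=t_k(1-t_k)$. The CUSUM contrast at $k$ is the unit vector $\ba_k$ with entries $\{\mathbb I(i\le k)-t_k\}/(nv_k)^{1/2}$.

\begin{pro}\label{p:couple}
Under Assumptions \ref{a1}--\ref{a4}, on an enlarged probability space there are i.i.d.\ $N(\bm0,\mathbf I_p)$ vectors $\N_1,\ldots,\N_n$ such that $\Z_k=\bL\N(\ba_k)$ satisfies
\[
\Y(\ba_k)\approx\Z_k,\qquad p^{-1/2}\|\Y(\ba_k)\|^2\approx p^{-1/2}\|\Z_k\|^2 .
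\]
\end{pro}

\section{Max-$L_\infty$-type tests}\label{sec:max}

Fix $\varrho\in(0,1/2)$, and let $I_1$ and $I_2$ consist of the first and the last $[n\varrho]$ indices. LFPW standardize by
\[
\hat\D=\mathrm{diag}\{\hat d_j^2\}=\big(\hat\D_{I_1}/\hat d_{I_1,1}^2+\hat\D_{I_2}/\hat d_{I_2,1}^2\big)/2 .
\]
With $\C(k)=(nv_k)^{1/2}\hat\D^{-1/2}(\hat\bth_{1:k}-\hat\bth_{(k+1):n})$, their two statistics are
\[
M_{n,p}=(1-n^{-1/2})\max_kv_k^{1/2}\|\C(k)\|_\infty,\qquad M_{n,p}^\dagger=(1-n^{-1/2})\max_k\|\C(k)\|_\infty .
\]
The Gaussian versions are $\cM=\max_kv_k^{1/2}\|\Z_k\|_\infty$ and $\cM^\dagger=\max_k\|\Z_k\|_\infty$. Let
\[
A(x)=(2\log x)^{1/2},\qquad D(x)=2\log x+\tfrac12\log\log x-\tfrac12\log\pi ,
\]
and $T=\log h_n$, where $h_n=(n/\lambda_n-1)^2$. The thresholds are
\[
z_n(x)=\Big\{\frac{x+\log(2p)}2\Big\}^{1/2},\qquad z_n^\dagger(x)=\frac{x+D(pT)}{A(pT)}.
\]

\begin{theorem}\label{t:max}
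Under $H_0$ and Assumptions \ref{a1}--\ref{a4},
\begin{itemize}
\item[(i)] $\mu M_{n,p}/d_1\approx\cM$ and $\mu M_{n,p}^\dagger/d_1\approx\cM^\dagger$;
\item[(ii)] for every $x$, both $\pr\{\cM\le z_n(x)\}$ and $\pr\{\cM^\dagger\le z_n^\dagger(x)\}$ tend to $\exp(-e^{-x})$.
\end{itemize}
\end{theorem}

\begin{remark}
Limits of the form (ii) are due to \citet{Jirak} and \citet{WF}. We include a direct proof so that no part of the work is imported.
\end{remark}

\section{Max-$L_2$-type tests}\label{sec:sum}

Let $\hat\Y_i=p^{1/2}U\{\hat\D^{-1/2}(\X_i-\hat\bth_{1:n})\}$ and $\hat Q_k=(1-n^{-1/2})\{\|\hat\Y(\ba_k)\|^2-p\}$. Define
\[
S_{n,p}=\max_kv_k\hat Q_k,\qquad S_{n,p}^\dagger=\max_k\hat Q_k,\qquad S_{n,p}^\ddagger=\max_k|\hat Q_k| .
\]
The first two are the statistics defined in LFPW. The third is the version of $S_{n,p}^\dagger$ that is analyzed in their appendix. Put $\varsigma_p=\{2\tr(\R^2)\}^{1/2}$, and define $\cS,\cS^\dagger,\cS^\ddagger$ by the same formulas with $\hat Q_k$ replaced by $Q_k=(\|\Z_k\|^2-p)/\varsigma_p$.

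Let $V$ be the continuous centered Gaussian process on $[0,1]$ with covariance $s^2(1-t)^2$ for $s\le t$, and let $F_V$ be the distribution function of its maximum. With $T'=\log(n^2/\lambda_n^2)$, put $b_n(y)=\{y+D(T')\}/A(T')$.

\begin{theorem}\label{t:sum}
Under $H_0$ and Assumptions \ref{a1}--\ref{a4},
\begin{itemize}
\item[(i)] $(S_{n,p},S_{n,p}^\dagger,S_{n,p}^\ddagger)/\varsigma_p\approx(\cS,\cS^\dagger,\cS^\ddagger)$;
\item[(ii)] $F_V$ is continuous and, for every $y$, we have $\pr(\cS\le y)\to F_V(y)$,
\[
\pr\{\cS^\dagger\le b_n(y)\}\to\exp(-e^{-y}),\qquad \pr\{\cS^\ddagger\le b_n(y)\}\to\exp(-2e^{-y}).
\]
\end{itemize}
\end{theorem}

\begin{remark}
All three limits are read from one Ornstein--Uhlenbeck (OU) process. The OU representation of $V$, and the one-sided Gumbel limit for a mean-based statistic, also appear in \citet{WZLF}.
\end{remark}

\section{Adaptive Strategy}\label{sec:ada}

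LFPW combine the two $p$-values by Fisher's rule, whose calibration rests on asymptotic independence. For the Gaussian statistics, this is a consequence of the following inequality.

\begin{pro}\label{p:cov}
Suppose Assumption \ref{a3} holds. Let $M\in\{\cM,\cM^\dagger\}$ and $S\in\{\cS,\cS^\dagger,\cS^\ddagger\}$. For all $f,g$ with bounded continuous derivatives,
\[
|\cov\{f(M),g(S)\}|\le C\sup|f'|\,\sup|g'|\,\{\log(np)/p\}^{1/2}.
\]
\end{pro}

\begin{theorem}[Main theorem]\label{t:main}
Suppose $H_0$ and Assumptions \ref{a1}--\ref{a4} hold, as they do under the hypotheses of Theorem~4 of LFPW. Then, for all real $x$ and $y$,
\begin{itemize}
\item[(i)] $\pr\big\{p^{1/2}\zeta_1M_{n,p}/d_1\le z_n(x),\ S_{n,p}/\varsigma_p\le y\big\}\to\exp(-e^{-x})\,F_V(y)$;
\item[(ii)] $\pr\big\{p^{1/2}\zeta_1M_{n,p}^\dagger/d_1\le z_n^\dagger(x),\ S_{n,p}^\ddagger/\varsigma_p\le b_n(y)\big\}\to\exp(-e^{-x})\exp(-2e^{-y})$.
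\end{itemize}
If $S_{n,p}^\ddagger$ is replaced in (ii) by $S_{n,p}^\dagger$ or by $|S_{n,p}^\dagger|$, the limit is $\exp(-e^{-x})\exp(-e^{-y})$.
\end{theorem}

\begin{remark}
Theorem~\ref{t:main} differs from the printed Theorem~4 of LFPW in three places, and each change is necessary.
\begin{itemize}
\item[(a)] Their statement has no factor $1/d_1$, which amounts to the convention $d_1=1$. Some convention is needed: replacing $(\nu_i,\bm\Gamma,\D)$ by $(\nu_i/2,2\bm\Gamma,4\D)$ preserves the data and doubles $\zeta_1$.
\item[(b)] The last factor in their part (ii) is misprinted with $x$ in place of $y$.
\item[(c)] They attach the limit $\exp(-2e^{-y})$ to $|S_{n,p}^\dagger|=|\max_k\hat Q_k|$. It belongs to $\max_k|\hat Q_k|$, the quantity treated in their proof. A test based on $|S_{n,p}^\dagger|/\varsigma_p$ with the printed calibration has asymptotic size $1-(1-\alpha)^{1/2}$ at nominal level $\alpha$.
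\end{itemize}
\end{remark}

\section{Concluding remarks}\label{sec:conc}

The joint null limit of LFPW follows from one coupling and one covariance inequality. Proposition~\ref{p:cov} uses only that the contrasts are unit vectors, that there are polynomially many of them, and that the weights are bounded. It therefore applies to other scans as well, such as a scan over all intervals.

We have proved the marginal limits under the hypotheses of the main theorem. LFPW also state them separately under weaker conditions on $\R$, and they consider local alternatives and estimates of $\zeta_1$ and $\tr(\R^2)$. Those further statements are not treated here.

\appendix
\section{Proofs}

We assume $H_0$ and Assumptions \ref{a1}--\ref{a4} throughout. Put $s_i=p^{-1/2}\|\bL\W_i\|$, so that $\bL\W_i=s_i\Y_i$ and $\nu_i^{-1}=s_iw_i$. The $\Y_i$ are symmetric, are independent of the $\nu_i$, and satisfy $\sum_jK_{ij}=0$. The matrix $\bH=\bL^\top\bL$ has the same eigenvalues as $\R$.

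A fixed change in $x$ or $y$ moves each threshold by at least a multiple of $(\log n)^{-1/2}$, and all the limit laws are continuous. Negligible changes in statistics or thresholds therefore affect neither marginal nor joint limits.

\subsection{Proof of main lemmas}

\begin{lemma}\label{l:mom}
For nonrandom $\bb\in\mathbb R^p$,
\[
\|s_i^2-1\|_q\lesssim p^{-1/2},\qquad\|\bb^\top\Y_i\|_q+\|\bb^\top\K_i\|_q\lesssim\|\bb\|,\qquad|\sigma_{jj}-1|+|\E K_{ij}|\lesssim p^{-1/2}.
\]
\end{lemma}
\begin{proof}
The first bound is Lemma~\ref{l:whittle} for $s_i^2=\W_i^\top\bH\W_i/p$. The bound for $\bb^\top\Y_i$ follows from
\[
\bb^\top\Y_i=\bb^\top\bL\W_i+(1-s_i)\bb^\top\Y_i,
\]
since the last term is at most $|s_i^2-1|p^{1/2}\|\bb\|$ in absolute value. Similarly,
\[
\sum_jb_j(Y_{ij}^2-\sigma_{jj})=\sum_jb_j\{(\bL\W_i)_j^2-\sigma_{jj}\}+(1-s_i^2)\sum_jb_jY_{ij}^2 .
\]
The first sum on the right is a centered quadratic form, with $L^q$ norm $\lesssim\|\bb\|$. The second term has $L^q$ norm $\lesssim p^{-1/2}\sum_j|b_j|\le\|\bb\|$. Taking expectations with $\bb=\bm e_j$ gives $\E Y_{ij}^2-\sigma_{jj}=O(p^{-1/2})$, which is the last assertion. The bound for $\bb^\top\K_i$ now follows from the display.
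\end{proof}

\begin{lemma}\label{l:seg}
Uniformly over segments,
\begin{itemize}
\item[(i)] $\overline{w^4}\prec1$ and $\bar w-\mu\prec m^{-1/2}$;
\item[(ii)] $\bar\Y$, $\bar\K$ and $\overline{w\Y}$ are $O_\prec(\kappa_m)$;
\item[(iii)] $\overline{(\bb^\top\Y)^2}+\overline{(\bb^\top\K)^2}\prec p\kappa_m^2\|\bb\|^2$, simultaneously for all $\bb\in\mathbb R^p$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) On each of the $O(\log n)$ dyadic ranges of $m$, apply Markov's inequality to the longest sum of the $w_i^4$, and Kolmogorov's inequality to the sums of the $w_i-\mu$.

(ii) The first two bounds follow from Lemmas~\ref{l:mom} and~\ref{l:whittle}. For the third, write $w_i=\nu_i^{-1}+(1-s_i)w_i$. Conditioning on the $\nu_i$ gives $\overline{\nu^{-1}\Y}\prec(\overline{\nu^{-2}}/m)^{1/2}\prec m^{-1/2}$. The other part is $O_\prec(p^{-1/2})$.

(iii) By Lemma~\ref{l:mom}, the second moment matrices of $\Y_i$ and $\K_i$ have bounded norm, and $\|\Y_i\|,\|\K_i\|\prec p^{1/2}$. Replace vectors longer than $n^\varepsilon p^{1/2}$ by zero, and apply Lemma~\ref{l:matrix} with $t=n^\varepsilon$ to each segment.
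\end{proof}

\begin{lemma}\label{l:sign}
Let $F_{il}$ be functions of $(\W_1,\ldots,\W_n)$. Suppose that $F_{il}$ is multiplied by $\varepsilon_i\varepsilon_l$ when each $\W_r$ is multiplied by a sign $\varepsilon_r$. Then $\|\sum_{i,l}a_ib_lF_{il}\|_q\lesssim\max_{i,l}\|F_{il}\|_q$ for nonrandom unit vectors $\ba,\bb\in\mathbb R^n$.
\end{lemma}
\begin{proof}
For the diagonal terms, use $\sum_i|a_ib_i|\le1$. The remaining sum keeps its law if independent random signs are inserted. Lemma~\ref{l:whittle}, applied to the signs, bounds its norm by a multiple of $\|\sum a_i^2b_l^2F_{il}^2\|_{q/2}^{1/2}\le\max\|F_{il}\|_q$.
\end{proof}

\subsection{Proof of Proposition \ref{p:est}}

Write $\kappa=\kappa_m$ and $\bvt=\D^{-1/2}(\hat\bth_I-\bth_0)$. Choose $c_I$ so that the numbers $g_j=d_j^2/(c_I\hat d_{I,j}^2)$ have sum $p$. Define
\begin{equation}\label{eq:gnorm}
\langle\bm x,\bm y\rangle_g=p^{-1}\sum_jg_jx_jy_j,\qquad|\bm x|_g=\langle\bm x,\bm x\rangle_g^{1/2}\le\|\bm x\|_\infty,\qquad r_i=|\Y_i-w_i\bvt|_g .
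\end{equation}
Summing the second equation of \eqref{eq:HR} over $j$ shows that no fitted sign vanishes. Since $\D^{-1/2}\bm\epsilon_i=\Y_i/w_i$, we have $r_i>0$, and \eqref{eq:HR} reads
\begin{equation}\label{eq:HR2}
\overline{w/r}\;\bvt=\overline{\Y/r},\qquad g_j^{-1}=\frac1m\sum_{i\in I}\frac{(Y_{ij}-w_i\vartheta_j)^2}{r_i^2}.
\end{equation}
The task is to show that the $r_i$ are close to one. Put $\rho=|\bvt|_g$ and
\[
x_i=w_i\rho,\qquad y_i=\langle\Y_i,\bvt\rangle_g/\rho,\qquad\Delta_i=|\Y_i|_g^2-1=p^{-1}\sum_j(g_j-1)K_{ij},
\]
with $y_i=0$ if $\rho=0$. Then
\begin{equation}\label{eq:r}
r_i^2=1+\Delta_i-2x_iy_i+x_i^2,\qquad|r_i-1|\le|\Delta_i|+x_i .
\end{equation}
The cosines $\chi_i=(x_i-y_i)/r_i$ lie in $[-1,1]$, and $\bar\chi=0$ by the first equation in \eqref{eq:HR2}.

\medskip\noindent\textit{Step 1: $g_j\prec1$.}
Let $Y_*=\max_{i,j}|Y_{ij}|\prec1$. If $x_i\ge3Y_*$, then $\chi_i\ge(x_i-Y_*)/(x_i+Y_*)\ge1/2$. As $\bar\chi=0$, at least $m/3$ indices have $x_i<3Y_*$. Let $J\subset I$ consist of the $\lceil m/3\rceil$ indices with largest $\nu_i$, with ties broken by index. With probability tending to one, all $s_i$ lie in $[1/2,2]$. Since $x_i=\rho/(\nu_is_i)$, every $i\in J$ then has $x_i\le12Y_*$ and $r_i\le13Y_*$. In the second equation of \eqref{eq:HR2}, keep only the $i\in J$ with $Y_{ij}\vartheta_j\le0$. This gives
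\[
g_j^{-1}\ge(13Y_*)^{-2}\min_\pm\frac1m\sum_{i\in J}(Y_{ij}^\pm)^2,
\]
where $Y^\pm$ are the positive and negative parts. The set $J$ is independent of the symmetric vectors $\Y_i$, so both sums equal $|J|\{1/2+O_\prec(\kappa)\}$. Hence $g_j\prec1$. Lemma~\ref{l:seg}(iii) now yields
\begin{equation}\label{eq:yD}
\overline{y^2}\prec\kappa^2,\qquad\overline{\Delta^2}\prec\kappa^2\cdot p^{-1}\sum_j(g_j-1)^2\prec\kappa^2 .
\end{equation}

\noindent\textit{Step 2: $\rho\prec\kappa$.}
For every $i$,
\[
\chi_i\ge\tfrac12\min(x_i,1)-6(|\Delta_i|+|y_i|).
\]
Indeed, if $|\Delta_i|+|y_i|>1/4$, the right side is below $-1$. Otherwise \eqref{eq:r} puts $r_i^2/(1+x_i^2)$ in $[3/4,5/4]$, so that $x_i/r_i\ge\min(x_i,1)/2$ and $|y_i|/r_i\le2|y_i|$. Averaging and using \eqref{eq:yD}, we get
\[
\min(\rho,1)\,\overline{\min(w,1)}\le\overline{\min(x,1)}\prec\kappa .
\]
By Cauchy--Schwarz, $\bar w^2\le\overline{\min(w,1)}\cdot\overline{w+w^2}$. So $1\prec\overline{\min(w,1)}$ by Lemma~\ref{l:seg}(i). Since $\kappa$ is negligible, $\rho\prec\kappa$.

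\medskip\noindent\textit{Step 3: the $r_i$ are close to one.}
By \eqref{eq:r}, \eqref{eq:yD} and Step 2, $\overline{(r-1)^2}\prec\kappa^2$. For fixed $j$, the numbers $g_j^{1/2}(Y_{ij}-w_i\vartheta_j)/r_i$ have mean square one over $I$, and the numbers $g_j^{1/2}Y_{ij}$ have mean square $g_j(1+\bar K_j)$. The triangle inequality gives
\[
\frac1p\sum_j\Big[\{g_j(1+\bar K_j)\}^{1/2}-1\Big]^2\le\frac1m\sum_{i\in I}\Big|\frac{\Y_i-w_i\bvt}{r_i}-\Y_i\Big|_g^2\le\overline{(|r-1|+x)^2}\prec\kappa^2 .
\]
As $g_j\prec1$ and $\bar K_j\prec\kappa$, it follows that $p^{-1}\sum_j(g_j-1)^2\prec\kappa^2$. Thus $\Delta_i\prec\kappa$ by Cauchy--Schwarz, and $\overline{\Delta^2}\prec\kappa^4$ by \eqref{eq:yD}. Also $x_i\prec m^{1/4}\kappa$ by Lemma~\ref{l:seg}(i), and this is negligible by \eqref{eq:rates}. Returning to \eqref{eq:r}, we have
\begin{equation}\label{eq:r2}
r_i\approx1,\qquad\overline{|r-1|}\le\overline{|r^2-1|}\prec\kappa^2,\qquad\overline{w|r-1|}\prec\kappa .
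\end{equation}

\noindent\textit{Step 4: substitution.}
By \eqref{eq:r2} and Lemma~\ref{l:seg}, the first equation in \eqref{eq:HR2} becomes $\{\mu+O_\prec(\kappa)\}\bvt=\bar\Y+O_\prec(\kappa^2)$. Hence $\bvt\prec\kappa$ entrywise, and then $\mu\bvt=\bar\Y+O_\prec(\kappa^2)$. The second equation is
\[
g_j^{-1}=\overline{Y_j^2/r^2}-2\vartheta_j\,\overline{wY_j/r^2}+\vartheta_j^2\,\overline{w^2/r^2}.
\]
The three averages are $1+\bar K_j+O_\prec(\kappa^2)$, $O_\prec(\kappa)$ and $O_\prec(1)$, respectively. This completes the proof. \qed

\subsection{Proof of Proposition \ref{p:couple}}

We first replace $\Y(\ba)$ by $\bL\W(\ba)$, where $\ba=\ba_k$. Their difference $\sum_ia_i(s_i-1)\Y_i$ has independent symmetric summands, so it is $O_\prec(p^{-1/2})$. Moreover,
\[
\frac{\|\bL\W(\ba)\|^2-\|\Y(\ba)\|^2}p=\sum_ia_i^2(s_i^2-1)+\sum_{i\ne l}a_ia_l(s_is_l-1)\frac{\Y_i^\top\Y_l}p .
\]
The first sum is $O_\prec\{(\lambda_np)^{-1/2}\}$, since $\E s_i^2=1$ and $\|\ba\|_\infty\le\lambda_n^{-1/2}$. Conditioning on $\Y_l$ in Lemma~\ref{l:mom} gives $\|\Y_i^\top\Y_l\|_q\lesssim p^{1/2}$ for $i\ne l$. So the second sum is $O_\prec(p^{-1})$ by Lemma~\ref{l:sign}.

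Now fix a coordinate $j$. Take a Brownian motion $\beta$ and independent copies $\eta_1,\eta_2,\ldots$ of $|W_{1j}|$. Let $\tau_0=0$, and let $\tau_i$ be the first time after $\tau_{i-1}$ at which $|\beta-\beta(\tau_{i-1})|=\eta_i$. By symmetry, $\{\beta(\tau_k)\}_k$ has the law of $\{\sum_{i\le k}W_{ij}\}_k$. The gaps $\tau_i-\tau_{i-1}$ are i.i.d., each distributed as $\eta_1^2$ times an independent exit time from $[-1,1]$. They have mean one and bounded moments. The Burkholder--Davis--Gundy inequality therefore gives
\[
\|\beta(\tau_k)-\beta(k)\|_q\lesssim\|\tau_k-k\|_q^{1/2}\lesssim k^{1/4}\qquad(k\ge0).
\]
Use this embedding for the first half of the sample, and an independent one, run backwards from $n$, for the second half. Joining the two paths gives a Brownian motion $B_j$ on $[0,n]$. By the triangle inequality, $E_k=\sum_{i\le k}W_{ij}-B_j(k)$ satisfies
\[
\|E_k\|_q\lesssim k^{1/4},\qquad\|E_n-E_k\|_q\lesssim(n-k)^{1/4}\qquad(0\le k\le n).
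\]
Do this independently for each $j$, and put $N_{ij}=B_j(i)-B_j(i-1)$.

Let $\bm\xi=\W(\ba_k)-\N(\ba_k)$ and $\bm\xi'=\W(\ba_k)+\N(\ba_k)$. The pairs $(\xi_j,\xi_j')$ are independent and centered. We have $\|\xi_j'\|_q\lesssim1$ and
\[
\|\xi_j\|_q=(nv_k)^{-1/2}\|(1-t_k)E_k-t_k(E_n-E_k)\|_q\lesssim\lambda_n^{-1/4}.
\]
Also $\E\xi_j\xi_j'=0$, because the entries of $\W(\ba_k)$ and $\N(\ba_k)$ both have variance one. Lemma~\ref{l:whittle} now gives
\[
\bL\W(\ba_k)-\Z_k=\bL\bm\xi\prec\lambda_n^{-1/4},\qquad\|\bL\W(\ba_k)\|^2-\|\Z_k\|^2=\bm\xi^\top\bH\bm\xi'\prec p^{1/2}\lambda_n^{-1/4},
\]
as required. \qed

\subsection{Proof of Theorem \ref{t:max}}\label{sec:pfmax}

(i) Let $\bm h$ be the average of the $\K_i$ over $I_1\cup I_2$. Then $\bm h\prec\kappa_n$ and $\sum_jh_j=0$. Proposition~\ref{p:est} gives
\begin{equation}\label{eq:Dhat}
d_1^2\hat d_j^2/d_j^2=1+h_j-h_1+O_\prec(\kappa_n^2)\approx1 .
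\end{equation}
It also gives
\[
\mu(nv_k)^{1/2}\D^{-1/2}(\hat\bth_{1:k}-\hat\bth_{(k+1):n})=\Y(\ba_k)+O_\prec\{k^{1/2}\kappa_k^2+(n-k)^{1/2}\kappa_{n-k}^2\}.
\]
Since $\Y(\ba_k)\prec1$, \eqref{eq:rates} and Proposition~\ref{p:couple} show that $\mu\C(k)/d_1\approx\Z_k$. This proves (i).

(ii) Use the time scale $u=\log\{t/(1-t)\}$, and let $u_k$ correspond to $t_k$. The processes
\[
G_j(u)=\{B_j(nt)-tB_j(n)\}/\{nt(1-t)\}^{1/2}
\]
are independent stationary OU processes with covariance $e^{-|u-u'|/2}$, and $\Z_k=\bL\G(u_k)$. The points $u_k$ are $O(1/\lambda_n)$-dense in $[-T/2,T/2]$, and $T\asymp\log n$. The oscillation of a stationary OU process over an interval of length $s\le1$ has $L^q$ norm $\lesssim s^{1/2}$. So, with negligible error, our maxima over the $u_k$ may be taken over all of $[-T/2,T/2]$, or over a grid in it of mesh $p^{-\varepsilon}$ for any fixed $\varepsilon>0$.

\medskip\noindent\textit{Reduction to independent coordinates.}
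By Lemma~\ref{l:mom}, we may divide $(\bL\G)_j$ by $\sigma_{jj}^{1/2}$. It then has the law of $G_j$. The correlations $\tilde\sigma_{j\ell}=\sigma_{j\ell}/(\sigma_{jj}\sigma_{\ell\ell})^{1/2}$, $j\ne\ell$, satisfy $|\tilde\sigma_{j\ell}|\le\varrho_1$ for a constant $\varrho_1<1$, and $\sum\tilde\sigma_{j\ell}^2\lesssim p$. Hence $\sum|\tilde\sigma_{j\ell}|\lesssim p^{3/2}$, and only $O(p)$ pairs have $|\tilde\sigma_{j\ell}|>1/4$.

For either statistic, the levels to which the standardized variables are compared are at least $[\{2-o(1)\}\log p]^{1/2}$. Apply Lemma~\ref{l:berman} on the grid, treating small and large correlations separately. Replacing the standardized $\bL\G$ by $\G$ changes the probability by at most
\[
p^{2\varepsilon+o(1)}\big\{p^{3/2-8/5}+p^{1-2/(1+\varrho_1)}\big\},
\]
which tends to zero for small $\varepsilon$. It remains to show that the exceedance probability $P_n$ of one coordinate, in continuous time, satisfies $pP_n\to e^{-x}$.

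\medskip\noindent\textit{The statistic $\cM$.}
Here $\{t(1-t)\}^{1/2}G_j(u)$ is a Brownian bridge. On the trimmed ends the bridges are $O_\prec\{(\lambda_n/n)^{1/2}\}$, so we may use all $t\in[0,1]$. Kolmogorov's formula gives $P_n\sim2\exp\{-2z_n(x)^2\}=e^{-x}/p$.

\medskip\noindent\textit{The statistic $\cM^\dagger$.}
Put $z=z_n^\dagger(x)$ and $\tau_z=\inf\{u\ge0:|G_1(u)|\ge z\}$, so that $P_n=\pr(\tau_z\le T)$. With $\phi$ and $\Phi$ the standard normal density and distribution function, let
\[
\psi(s)=\int_0^s\frac{2\Phi(r)-1}{\phi(r)}\,dr,\qquad\psi_z=\min\{\psi,\psi(z)\}.
\]
The function $\psi$ is even, $(\psi''-s\psi')/2=1$, and $\psi(s)\sim1/\{s\phi(s)\}$ as $s\to\infty$. In particular, $\psi\phi$ is bounded, so $\E\psi_z\{G_1(u)\}=O(z)$ for every $u$. Dynkin's formula gives
\[
\psi(z)P_n+\E[\psi_z\{G_1(T)\};\tau_z>T]=\E\psi_z\{G_1(0)\}+\E\min(\tau_z,T).
\]
The last term lies between $T(1-P_n)$ and $T$, and $z=o(T)$. Hence $P_n\to0$, and then $P_n\sim T/\psi(z)\sim Tz\phi(z)$. By the definitions of $A$ and $D$, $pTz\phi(z)\to e^{-x}$. \qed

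\subsection{Proof of Theorem \ref{t:sum}}

(i) Put $\kappa=\kappa_n$. We use the notation \eqref{eq:gnorm}, now with $\bvt=\D^{-1/2}(\hat\bth_{1:n}-\bth_0)$ and with $g_j$ proportional to $d_j^2/\hat d_j^2$, $\sum_jg_j=p$. Let $\ba_0=n^{-1/2}(1,\ldots,1)^\top$. By \eqref{eq:Dhat} and Proposition~\ref{p:est},
\begin{equation}\label{eq:gtheta}
g_j=1-h_j+O_\prec(\kappa^2),\qquad\mu\bvt=n^{-1/2}\Y(\ba_0)+O_\prec(\kappa^2).
\end{equation}
We claim that, for $\ba$ and $\bb$ among $\ba_0$, the $\ba_k$ and the $\bm e_i$,
\begin{equation}\label{eq:iso}
\langle\Y(\ba),\Y(\bb)\rangle_g=p^{-1}\Y(\ba)^\top\Y(\bb)+O_\prec(\kappa^2)=\ba^\top\bb+O_\prec(p^{-1/2}).
\end{equation}
The second equality follows from \eqref{eq:rates} and Lemma~\ref{l:sign} with $F_{il}=p^{-1}\Y_i^\top\Y_l-\mathbb I(i=l)$, which vanishes for $i=l$. For the first, note that $\Y(\ba)\prec1$. By \eqref{eq:gtheta} and Lemma~\ref{l:sign}, it suffices to show that
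\[
\Big\|p^{-1}\sum_jh_jY_{ij}Y_{lj}\Big\|_q\lesssim\kappa^2 .
\]
Delete from $\bm h$ the terms coming from observations $i$ and $l$. This costs $O(1/n)$ in $L^q$. The remaining vector $\bm h'$ is independent of $(\Y_i,\Y_l)$, with $\|h_j'\|_q\lesssim\kappa$ and $\sum_jh_j'=0$. Given the observations other than the $i$th, the sum is a linear form in $\Y_i$ if $i\ne l$, and equals $\bm h'^\top\K_i$ if $i=l$. In both cases Lemma~\ref{l:mom} gives the bound $p^{-1/2}\kappa\le\kappa^2$. This proves \eqref{eq:iso}.

Since $\ba_k^\top\ba_0=0$ and $\bm e_i^\top\ba_0=n^{-1/2}$, \eqref{eq:gtheta} and \eqref{eq:iso} imply
\begin{equation}\label{eq:small}
\langle\Y(\ba_k),\bvt\rangle_g,\quad\langle\Y_i,\bvt\rangle_g,\quad|\bvt|_g^2,\quad|\Y_i|_g^2-1\quad\text{are all }O_\prec(\kappa^2).
\end{equation}
Thus $r_i^2-1\prec\kappa^2(1+w_i^2)$, which is negligible because $w_i^2\prec n^{1/2}$.

Let $\ba=\ba_k$, $f_i=a_i(r_i^{-1}-1)$ and $\eta=\sum_i(a_i+f_i)w_i$. Then
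\[
p^{-1}\|\hat\Y(\ba)\|^2=\Big|\Y(\ba)+\sum_if_i\Y_i-\eta\bvt\Big|_g^2 .
\]
We have $|a_i|\le k^{-1/2}$ for $i\le k$ and $|a_i|\le(n-k)^{-1/2}$ for $i>k$. Also $\sum_ia_iw_i=\sum_ia_i(w_i-\mu)$. Lemma~\ref{l:seg}(i), applied to these two segments, gives
\[
\sum_i|f_i|(1+w_i)\prec n^{1/2}\kappa^2,\qquad\sum_i(|a_if_i|+f_i^2)\prec\kappa^2,\qquad\eta\prec1 .
\]
Expand the square. The terms containing $\bvt$ are $O_\prec(\kappa^2)$ by \eqref{eq:small}. By \eqref{eq:iso}, the others add up to
\[
p^{-1}\|\Y(\ba)\|^2+\sum_i(2a_if_i+f_i^2)+O_\prec\Big(\kappa^2+p^{-1/2}\sum_i|f_i|\Big).
\]
Therefore $p^{-1/2}\{\|\hat\Y(\ba)\|^2-\|\Y(\ba)\|^2\}\prec(p^{1/2}+n^{1/2})\kappa^2$, which is negligible by \eqref{eq:rates}. Since $Q_k\prec1$ by Lemma~\ref{l:whittle}, Proposition~\ref{p:couple} gives $\hat Q_k/\varsigma_p\approx Q_k$. This proves (i).

(ii) The process $\G$ of Appendix~\ref{sec:pfmax} solves $d\G=-\frac12\G\,du+d\tilde{\bm B}$, where $\tilde{\bm B}$ has standard Brownian increments. Put $Q(u)=\{\G(u)^\top\bH\G(u)-p\}/\varsigma_p$, so that $Q_k=Q(u_k)$. By It\^o's formula and L\'evy's characterization, there is a scalar process $\beta$ with standard Brownian increments such that
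\[
dQ=-Q\,du+\sqrt2\,\gamma\,d\beta,\qquad\gamma=\{\G^\top\bH^2\G/\tr(\R^2)\}^{1/2}.
\]
Lemma~\ref{l:whittle} gives $\|\gamma(u)-1\|_q\le\|\gamma(u)^2-1\|_q\lesssim p^{-1/2}$. Solve the equation using stationarity, and define $\xi$ by replacing $\gamma$ by one:
\[
Q(u)=\sqrt2\int_{-\infty}^ue^{s-u}\gamma(s)\,d\beta(s),\qquad\xi(u)=\sqrt2\int_{-\infty}^ue^{s-u}\,d\beta(s).
\]
Then $\xi$ is a stationary OU process with covariance $e^{-|u-u'|}$. The Burkholder--Davis--Gundy and Minkowski inequalities give $\|Q(u)-\xi(u)\|_q\lesssim p^{-1/2}$. Hence $Q_k\approx\xi(u_k)$.

Since $T'-T$ is negligible, the oscillation bound in Appendix~\ref{sec:pfmax} shows that $\cS^\dagger$ and $\cS^\ddagger$ differ negligibly from the maxima of $\xi$ and $|\xi|$ over $[-T'/2,T'/2]$. Their limits are given by Lemma~\ref{l:DE}.

The process $t(1-t)\xi(u)$, extended by zero at $t=0$ and $t=1$, is a version of $V$, as its covariance shows. So $\cS\approx\max_kV(t_k)$, which converges in law to $\max V$. Finally, $\max V>0$ almost surely. Write $V(t)=c(t)V(1/2)+V^\perp(t)$, with $V^\perp$ independent of $V(1/2)$ and $c(t)>0$ on $(0,1)$. Given $V^\perp$, the maximum is strictly increasing in $V(1/2)$ wherever it is positive. Hence $F_V$ has no atoms. \qed

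\subsection{Proof of Proposition \ref{p:cov} and Theorem \ref{t:main}}

Regard $M$ and $S$ as functions of the standard Gaussian array $(N_{ij})$. Each is a maximum of finitely many polynomials. So, almost everywhere, their gradients have the form
\[
\nabla M=\omega\,\ba_k\otimes\bL^\top\bm e_j,\qquad\nabla S=\frac{2\omega'}{\varsigma_p}\,\ba_{k'}\otimes\bL^\top\Z_{k'},
\]
for some $j,k,k'$ and some $|\omega|,|\omega'|\le1$. At whatever point $\nabla M$ is evaluated,
\[
|\langle\nabla M,\nabla S\rangle|\le\frac2{\varsigma_p}|\ba_k^\top\ba_{k'}|\,|(\R\Z_{k'})_j|\le\frac2{\varsigma_p}\max_l\|\R\Z_l\|_\infty .
\]
The last maximum involves at most $np$ centered normal variables, each with variance at most $\lambda_{\max}(\R)^3$. Its mean is $O[\{\log(np)\}^{1/2}]$. Since $\varsigma_p^2\ge2p$, Lemma~\ref{l:cov} and the chain rule prove Proposition~\ref{p:cov}.

Now let $z$ and $b$ be the thresholds for $M$ and $S$. Choose smooth $f$ and $g$, with derivatives $O(p^{1/6})$, such that
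\[
\mathbb I(s\le z)\le f(s)\le\mathbb I(s\le z+p^{-1/6}),\qquad\mathbb I(s\le b)\le g(s)\le\mathbb I(s\le b+p^{-1/6}).
\]
By parts (ii) of Theorems~\ref{t:max} and~\ref{t:sum}, $f(M)$ and $g(S)$ differ from $\mathbb I(M\le z)$ and $\mathbb I(S\le b)$ by $o(1)$ in $L^1$. By Proposition~\ref{p:cov}, their covariance is $O\{p^{-1/6}(\log n)^{1/2}\}$. Thus
\[
\pr(M\le z,\ S\le b)-\pr(M\le z)\,\pr(S\le b)\to0 .
\]
Parts (ii) of the two theorems identify the limit, and parts (i) transfer it to the observed statistics. Lastly, $b_n(y)\to\infty$ for every $y$, so $|S_{n,p}^\dagger|=S_{n,p}^\dagger$ with probability tending to one. Theorem~\ref{t:main} follows. \qed

\subsection{Some useful lemmas}\label{sec:classical}

Besides elementary probability and stochastic calculus, the proofs use only the following standard results.

\begin{lemma}[\citealp{Whittle,Burkholder}]\label{l:whittle}
Let $(\xi_j,\xi_j')$ be independent pairs of centered variables. For nonrandom coefficients, $\|\sum_jb_j\xi_j\|_q\lesssim\|\bb\|\max_j\|\xi_j\|_q$ and
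\[
\Big\|\sum_{j,\ell}b_{j\ell}(\xi_j\xi_\ell'-\E\xi_j\xi_\ell')\Big\|_q\lesssim\Big(\sum_{j,\ell}b_{j\ell}^2\Big)^{1/2}\max_j\|\xi_j\|_{2q}\max_j\|\xi_j'\|_{2q}.
\]
\end{lemma}
\noindent Both bounds follow from Burkholder's inequality $\|\sum_j\eta_j\|_q^2\lesssim\sum_j\|\eta_j\|_q^2$ for martingale differences. For the second, apply it once to the diagonal, and twice to each of the sums over $\ell<j$ and $j<\ell$.

\begin{lemma}[{\citealp[Theorem 5.44]{Vershynin}}]\label{l:matrix}
Let $\bm\xi_1,\ldots,\bm\xi_m$ be i.i.d.\ in $\mathbb R^p$, with $\|\bm\xi_i\|\le b$ and $\E\bm\xi_i\bm\xi_i^\top=\bm\Sigma$. For $t\ge0$, with probability at least $1-2pe^{-ct^2}$, the matrix with rows $\bm\xi_i^\top$ has operator norm at most $\{m\lambda_{\max}(\bm\Sigma)\}^{1/2}+tb$. Here $c>0$ is an absolute constant.
\end{lemma}

\begin{lemma}[{Normal comparison; \citealp[Lemma 11.1.2]{LLR}}]\label{l:berman}
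Let $(\xi_a)$ and $(\xi_a')$ be Gaussian vectors with standard normal entries and correlations $\Lambda_{ab}$ and $\Lambda_{ab}'$. Suppose $\rho_{ab}=\max(|\Lambda_{ab}|,|\Lambda_{ab}'|)<1$ for $a\ne b$. If all $z_a\ge z>0$, then
\[
\big|\pr(|\xi_a|\le z_a\ \forall a)-\pr(|\xi_a'|\le z_a\ \forall a)\big|\le C\sum_{a<b}\frac{|\Lambda_{ab}-\Lambda_{ab}'|}{(1-\rho_{ab}^2)^{1/2}}\exp\Big(-\frac{z^2}{1+\rho_{ab}}\Big).
\]
\end{lemma}

\begin{lemma}[{Kolmogorov; \citealp{DE}; see also \citealp{CH}}]\label{l:DE}
A Brownian bridge $B$ satisfies $\pr(\max|B|>z)\sim2e^{-2z^2}$ as $z\to\infty$. A stationary OU process $\xi$ with covariance $e^{-|u-u'|}$ satisfies, as $T\to\infty$,
\begin{align*}
\pr\Big\{A(T)\max_{[0,T]}\xi\le y+D(T)\Big\}&\to\exp(-e^{-y}),\\
\pr\Big\{A(T)\max_{[0,T]}|\xi|\le y+D(T)\Big\}&\to\exp(-2e^{-y}).
\end{align*}
\end{lemma}

\begin{lemma}[{Gaussian covariance identity; \citealp{HPS,Chatterjee}}]\label{l:cov}
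Let $\N$ and $\N'$ be independent standard Gaussian vectors. If $F_1$ and $F_2$ are locally Lipschitz and are square integrable together with their gradients, then
\[
\cov\{F_1(\N),F_2(\N)\}=\int_0^1\E\big\langle\nabla F_1\{s\N+(1-s^2)^{1/2}\N'\},\nabla F_2(\N)\big\rangle\,ds .
\]
\end{lemma}

\begin{thebibliography}{99}\small

\bibitem[Berman(1964)]{Berman}
Berman, S. M. (1964). Limit theorems for the maximum term in stationary sequences. \emph{Ann. Math. Statist.} 35, 502--516.

\bibitem[Bourguin et~al.(2026)]{BTZ}
Bourguin, S., Tudor, C. A. and Zurcher, J. (2026). A quantitative independence criterion for multiple stochastic integrals. arXiv:2612.12100.

\bibitem[Burkholder(1973)]{Burkholder}
Burkholder, D. L. (1973). Distribution function inequalities for martingales. \emph{Ann. Probab.} 1, 19--42.

\bibitem[Chan et~al.(2013)]{CHH}
Chan, J., Horv\'ath, L. and Hu\v{s}kov\'a, M. (2013). Darling--Erd\H{o}s limit results for change-point detection in panel data. \emph{J. Statist. Plann. Inference} 143, 955--970.

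\bibitem[Chatterjee(2014)]{Chatterjee}
Chatterjee, S. (2014). \emph{Superconcentration and Related Topics}. Springer.

\bibitem[Cheng et~al.(2023)]{CPZ}
Cheng, G., Peng, L. and Zou, C. (2023). Statistical inference for ultrahigh dimensional location parameter based on spatial median. arXiv:2301.03126.

\bibitem[Cs\"org\H{o} and Horv\'ath(1997)]{CH}
Cs\"org\H{o}, M. and Horv\'ath, L. (1997). \emph{Limit Theorems in Change-Point Analysis}. Wiley.

\bibitem[Darling and Erd\H{o}s(1956)]{DE}
Darling, D. A. and Erd\H{o}s, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables. \emph{Duke Math. J.} 23, 143--155.

\bibitem[Erd\H{o}s et~al.(2013)]{EKY}
Erd\H{o}s, L., Knowles, A. and Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. \emph{Ann. Henri Poincar\'e} 14, 1837--1926.

\bibitem[Feng et~al.(2024)]{FJLL}
Feng, L., Jiang, T., Li, X. and Liu, B. (2024). Asymptotic independence of the sum and maximum of dependent random variables with applications to high-dimensional tests. \emph{Statist. Sinica} 34. arXiv:2205.01638.

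\bibitem[Feng et~al.(2016)]{FZW}
Feng, L., Zou, C. and Wang, Z. (2016). Multivariate-sign-based high-dimensional tests for the two-sample location problem. \emph{J. Amer. Statist. Assoc.} 111, 721--735.

\bibitem[Horv\'ath and Hu\v{s}kov\'a(2012)]{HH}
Horv\'ath, L. and Hu\v{s}kov\'a, M. (2012). Change-point detection in panel data. \emph{J. Time Series Anal.} 33, 631--648.

\bibitem[Houdr\'e et~al.(1998)]{HPS}
Houdr\'e, C., P\'erez-Abreu, V. and Surgailis, D. (1998). Interpolation, correlation identities, and inequalities for infinitely divisible variables. \emph{J. Fourier Anal. Appl.} 4, 651--668.

\bibitem[Jirak(2015)]{Jirak}
Jirak, M. (2015). Uniform change point tests in high dimension. \emph{Ann. Statist.} 43, 2451--2483.

\bibitem[Leadbetter et~al.(1983)]{LLR}
Leadbetter, M. R., Lindgren, G. and Rootz\'en, H. (1983). \emph{Extremes and Related Properties of Random Sequences and Processes}. Springer.

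\bibitem[Liu et~al.(2025)]{LFPW}
Liu, J., Feng, L., Peng, L. and Wang, Z. (2025). Spatial-sign based high dimensional change point inference. arXiv:2504.19306.

\bibitem[Liu et~al.(2024)]{LFW}
Liu, J., Feng, L. and Wang, Z. (2024). Spatial-sign based maxsum test for high dimensional location parameters. arXiv:2402.01381.

\bibitem[Nourdin et~al.(2016)]{NNP}
Nourdin, I., Nualart, D. and Peccati, G. (2016). Strong asymptotic independence on Wiener chaos. \emph{Proc. Amer. Math. Soc.} 144, 875--886.

\bibitem[Shi(2026)]{Shi}
Shi, H. (2026). A note on the finite-exceedance dependence principle for sum--maximum asymptotic independence. arXiv:2611.03351.

\bibitem[Song et~al.(2026)]{SWF}
Song, F., Wen, M. and Feng, L. (2026). Elliptical regularized Hotelling tests for high-dimensional change-point detection. arXiv:2607.22162.

\bibitem[Tudor(2023)]{Tudor}
Tudor, C. A. (2023). Multidimensional Stein method and quantitative asymptotic independence. arXiv:2302.09946.

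\bibitem[Vershynin(2012)]{Vershynin}
Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}, 210--268. Cambridge University Press.

\bibitem[Wang and Feng(2023)]{WF}
Wang, G. and Feng, L. (2023). Computationally efficient and data-adaptive changepoint inference in high dimension. \emph{J. R. Stat. Soc. Ser. B} 85, 936--958.

\bibitem[Wang et~al.(2026)]{WZLF}
Wang, X., Zhou, L., Liu, J. and Feng, L. (2026). High-dimensional change point analysis for temporally dependent data. arXiv:2607.20828.

\bibitem[Weiszfeld(1937)]{Weiszfeld}
Weiszfeld, E. (1937). Sur le point pour lequel la somme des distances de $n$ points donn\'es est minimum. \emph{T\^ohoku Math. J.} 43, 355--386.

\bibitem[Whittle(1960)]{Whittle}
Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. \emph{Theory Probab. Appl.} 5, 302--305.

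\end{thebibliography}
\end{document}
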